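\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Est}{\mathtt{Est}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fro}{\mathrm{F}}

\title{Optimal Online Semidefinite Covering\\ and Multi-Distribution Learning without Commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
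A multi-distribution learner must keep up with a moving mixture of $k$ data distributions, and it can never return a sample it has bought. Zhang, Zhan, Chen, Du and Lee showed that this costs only a polylogarithmic factor, by proving that all iterates of Hedge lie below one vector of small mass. We determine the corresponding cost when the purchased resource is a $k\times k$ positive semidefinite matrix that may only grow in the Loewner order. The optimal competitive ratio of this \emph{online semidefinite covering} problem is $(1+o(1))\log^2k/\pi^2$, compared with $\Theta(\log k)$ for vectors. A simple deterministic algorithm attains it, and the lower bound holds for randomized algorithms and rank-one constraints. The same method gives the optimal budget for solving games over density matrices on demand, and the tight ratio $\Theta(\log^2k)$ for online load balancing in the spectral norm.

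We also bound the trajectory of stochastic mirror ascent in an arbitrary norm. This yields an oracle-efficient learner for classes of VC dimension $d$ whose worst-case risk over all input states of a $k$-dimensional quantum source is $\eps$-optimal. It uses $\widetilde O((d+k^3)/\eps^2)$ samples, which is optimal up to logarithms when $d\gtrsim k^2$ and $\eps\lesssim k^{-1/2}$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Learning systems often acquire their resources gradually and irrevocably. Multi-distribution learning (MDL) is a basic example. The optimal algorithm of \citet{zhang} runs Hedge over $k$ data distributions. Before it trains on a mixture $w$, it must hold a number of samples from each distribution $i$ proportional to $w_i$. Its cost is therefore the mass of an increasing vector that has to meet a sequence of demands. The hardest step of that paper shows that this mass is polylogarithmic, and its authors ask whether such control extends to the trajectories of other algorithms.

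In many problems the accumulated resource is a positive semidefinite (PSD) matrix. Suppose that PSD matrices $A_1,\dots,A_T$ of size $k\times k$ arrive one at a time, and that we must choose $X_t$ after seeing only $A_1,\dots,A_t$. The task is to
\begin{equation}\label{eq:problem}
\text{minimize }\ \tr X_T\qquad\text{subject to}\qquad 0\preceq X_1\preceq\dots\preceq X_T,\qquad \ip{A_t}{X_t}\ge1\ \text{ for all }t.
\end{equation}
We call this \emph{online semidefinite covering}. More generally, a demand can be any convex, upward closed set of matrices. Three examples show where the problem arises.
\begin{itemize}
\item \emph{Sequential experimental design.} Measuring $\ip{u}{\beta}$ with unit Gaussian noise costs energy $\|u\|^2$ and adds $uu^*$ to the information matrix $X$. Testing $\beta=0$ against $\beta=a$ requires $a^*Xa\gtrsim1$. Tests that arrive online are thus rank-one constraints in \eqref{eq:problem}.
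\item \emph{Representations that never forget.} Appending features to a linear feature map $F$ increases $X=F^*F$. Let $C$ be the convex set of linear predictors that solve a new task. A head of norm at most one solves the task exactly when $ww^*\preceq X$ for some $w\in C$, and this condition is convex and upward closed.
\item \emph{Games solved on demand.} In a game over density matrices, suppose that a best response to $\rho$ is available only when the purchased budget $X$ dominates $\rho$. For diagonal matrices this is the sampling rule of \citet{zhang}, which \citet{hmq} abstracted into an optimization model.
\end{itemize}

\paragraph{Limits of prior results.}
With diagonal matrices, \eqref{eq:problem} is online fractional covering, whose optimal competitive ratio is $\Theta(\log k)$ \citep{alon,bn}. The algorithm multiplies each variable by an exponential factor, so its variables automatically increase. The usual matrix version of this update is $X=\exp(\sum_t y_tA_t)$ \citep{tsuda,arora}. The exponential is not operator monotone, so these iterates need not increase and are not feasible for \eqref{eq:problem}.

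\citet{elad} study online covering with matrix constraints, but their variables are scalars. \citet{ntu} encountered a program with a matrix variable in private query release. They observed that the existing covering framework does not appear to capture it, and gave a constant-competitive algorithm for that particular program. To our knowledge, no polylogarithmic bound was known for \eqref{eq:problem} in general. This leaves the following question.
\begin{quote}
\emph{\textbf{Question:} How much does irrevocability cost when the purchases do not commute?}
\end{quote}

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l}
\toprule
\textbf{Problem} & \textbf{Vectors} & \textbf{Matrices (this paper)}\\
\midrule
online covering & $\Theta(\log k)$ \citep{alon,bn} & $(1+o(1))\log^2k/\pi^2$\\
online load balancing & $\Theta(\log k)$ \citep{anr,aspnes} & $\Theta(\log^2k)$\\
MDL sample size & $\widetilde\Theta((d+k)/\eps^2)$ \citep{hjz,zhang} & $\widetilde O((d+k^3)/\eps^2)$\\
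\bottomrule
\end{tabular}
\caption{The first two rows are optimal competitive ratios. The last entry is optimal up to logarithms when $d\gtrsim k^2$ and $\eps\lesssim k^{-1/2}$.}
\end{table}

\paragraph{A preview of the main contributions.}
We answer the question, including the leading constant.

\begin{theorem}\label{thm:main}
Let $k\ge3$. Algorithm~\ref{alg:cover} is deterministic and solves online semidefinite covering with competitive ratio
\[
\frac{\log^2k}{\pi^2}+O(\log k\,\log\log k).
\]
No randomized algorithm has competitive ratio smaller than $\log^2k/\pi^2$, even if the input consists of $k$ real rank-one constraints fixed in advance.
\end{theorem}

The upper bound does not depend on the number or the magnitudes of the constraints. It also holds for general convex, upward closed demands. We obtain three further results.
\begin{itemize}
\item \emph{Games and load balancing.} The optimal budget for solving a game over density matrices on demand is $(1+o(1))\log^2k/\pi^2$ (Corollary~\ref{cor:games}). Online load balancing with PSD jobs and the spectral norm has competitive ratio $\Theta(\log^2k)$ (Theorem~\ref{thm:load}).
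\item \emph{Trajectories in any norm.} Stochastic mirror ascent has small quadratic variation at every time scale (Theorem~\ref{thm:traj}). This answers the question of \citet{zhang} for this family of first-order methods. In particular, their lemma on Hedge extends to matrix Hedge (Corollary~\ref{cor:envelope}).
\item \emph{MDL over a continuum of distributions.} When the data distributions are indexed by the input states of a quantum source, the VC dimension and the input dimension still contribute additively to the sample size (Theorem~\ref{thm:mdl}).
\end{itemize}

\paragraph{Related ideas.}
Algorithm~\ref{alg:cover} follows the primal--dual scheme of \citet{bn}. \citet{kmps} derive the vector bound from Doob's maximal inequality. The noncommutative Doob inequality is known to lose an extra factor \citep{jungexu}. The cause is the logarithmic norm of triangular truncation \citep{kp}, which also drives our lower bound. In an analysis of adaptive optimizers, \citet{xie} compare $X^{-1/2}(X-Y)X^{-1/2}$ with $\log X-\log Y$ using integral representations. Lemma~\ref{lem:key} is an inequality of that kind with the sharp leading constant. Our learner samples from differences of iterates, as in \citet{carmon}, and adds the estimates along a binary tree, as in \citet{asi}. The proof of Theorem~\ref{thm:traj} builds on the bound of \citet{zhang} for the divergence between two iterates of Hedge.

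\paragraph{Notation.}
Logarithms are natural. Unless stated otherwise, matrices are Hermitian of size $k\times k$; the covering and load balancing results also hold over the reals. We write $A\preceq B$ if $B-A$ is PSD, and $\ip AB=\tr(AB)$. The spectral, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\Fro$. A density matrix is a PSD matrix of trace one. The letters $c,C$ denote positive universal constants, and $\widetilde O$ hides logarithmic factors.

\section{Problem formulation}

\paragraph{Online semidefinite covering.}
In round $t$ the algorithm receives a nonzero PSD matrix $A_t$. It outputs $X_t\succeq X_{t-1}$ with $\ip{A_t}{X_t}\ge1$, starting from $X_0=0$. The offline optimum is
\[
\OPT=\min\{\tr X:\ X\succeq0,\ \ip{A_t}X\ge1\text{ for all }t\le T\}.
\]
The algorithm has competitive ratio $r$ if $\E\tr X_T\le r\cdot\OPT$ for every input sequence. In the general version, round $t$ reveals a nonempty closed convex set $\mathcal K_t$ of PSD matrices and requires $X_t\in\mathcal K_t$. Each set is \emph{upward closed}: if $X\in\mathcal K_t$ and $X'\succeq X$, then $X'\in\mathcal K_t$.

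\paragraph{Solving games on demand.}
A value $v$ and an accuracy $\eps>0$ are given. When queried at a density matrix $\rho$, an oracle returns a loss matrix $L$ with $\|L\|\le1$ and $\ip L\rho\le v$. The algorithm holds a budget $X$, which it may only increase in the Loewner order, and it may query only at $\rho\preceq X$. It must output a convex combination $\overline L$ of returned matrices with $\lambda_{\max}(\overline L)\le v+\eps$. Its cost is the trace of its final budget.

\section{Algorithm}

Algorithm~\ref{alg:cover} repeats one update until the current constraint is met.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Monotone multiplicative weights for semidefinite covering\label{alg:cover}}
\textbf{parameter:} $\theta=1/(2+\log k)$.\;
\textbf{initialization:} $X=0$.\;
\For{$t=1,\dots,T$}{
receive $A_t$ and set $y=\theta/\|A_t\|$.\;
\While{$\ip{A_t}{X}<1$}{
$X\leftarrow X^{1/2}(I+yA_t)X^{1/2}+\dfrac{\theta y}{k}\,I$.\;
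}
output $X_t=X$.\;
}
\end{algorithm}

The two terms of the update have separate purposes.
\begin{itemize}
\item \emph{Monotone multiplication.} The first term adds $yX^{1/2}A_tX^{1/2}$. This matrix is PSD, so $X$ increases. Its trace is $y\ip{A_t}X<y$, so the cost can be charged to the dual variable $y$.
\item \emph{A growing floor.} The second term keeps the condition number of $X$ below $2k/\theta$. It removes the need to guess $\OPT$.
\end{itemize}
The second term alone raises $\ip{A_t}X$ by at least $\theta^2/k$. Each constraint therefore takes at most $\lceil k/\theta^2\rceil$ updates, and each update needs one matrix square root.

\section{An overview of the key technical ideas}

\subsection{Telescoping through resolvents}
For scalars, the update $w\leftarrow w(1+a)$ raises $\log w$ by about $a$. The sum of the $a$'s is then at most about the logarithm of the total growth, which gives dual feasibility. For matrices, the analogue of $a$ is $W^{-1/2}(\Delta W)W^{-1/2}$, and this is not the increment of $\log W$.

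Resolvents do telescope. For each $s>0$, the matrix $(W+sI)^{-1}(\Delta W)(W+sI)^{-1}$ equals the decrease of $(W+sI)^{-1}$ to first order. Moreover, $W^{-1/2}$ is a superposition of resolvents, and only logarithmically many scales $s$ matter. The triangle inequality over scales bounds the square root of the sum by one logarithm.

\subsection{Why the second logarithm is necessary}
The hard instance reveals a random sign vector one coordinate at a time. Offline, one rank-one purchase along this vector meets every constraint. Online, a purchase cannot be correlated with signs that have not been revealed. On average it therefore has no entries linking past and future coordinates. This lets us extend each constraint vector into the future coordinates for free. A suitable extension makes the vectors nearly orthogonal, so that they must be paid for almost separately.

\section{Analysis of the algorithm (upper bound in Theorem~\ref{thm:main})}

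\subsection{The key lemma}

\begin{lemma}\label{lem:key}
Let $\theta>0$ and $0<a\le b$. Suppose that $W_0\succeq aI$, that $W_N\preceq bI$, and that
\[
W_i\succeq W_{i-1}^{1/2}(I+Q_i)W_{i-1}^{1/2},\qquad 0\preceq Q_i\preceq\theta I,\qquad 1\le i\le N.
\]
Then
\[
\sum_{i=1}^NQ_i\ \preceq\ \frac{1+\theta}{\pi^2}\Big(\log\frac ba+4\Big)^2I.
\]
\end{lemma}

\begin{proof}
Put $B_i=W_{i-1}^{1/2}Q_iW_{i-1}^{1/2}$, so that $0\preceq B_i\preceq\theta W_{i-1}$ and $W_i\succeq W_{i-1}+B_i$. Fix $s>0$ and let $R_i=R_i(s)=(W_i+sI)^{-1}$. The matrix $E=R_{i-1}^{1/2}B_iR_{i-1}^{1/2}$ satisfies $0\preceq E\preceq\theta I$, and hence $(I+E)^{-1}\preceq I-E/(1+\theta)$. Since inversion reverses the Loewner order,
\[
R_i\preceq(W_{i-1}+sI+B_i)^{-1}=R_{i-1}^{1/2}(I+E)^{-1}R_{i-1}^{1/2}\preceq R_{i-1}-\frac{R_{i-1}B_iR_{i-1}}{1+\theta}.
\]
Sum over $i$, and use $R_0\preceq(a+s)^{-1}I$ and $R_N\succeq(b+s)^{-1}I$. This gives
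\begin{equation}\label{eq:telescope}
\sum_{i=1}^NR_{i-1}(s)B_iR_{i-1}(s)\preceq(1+\theta)(R_0-R_N)\preceq\frac{(1+\theta)\,b}{(a+s)(b+s)}\,I.
\end{equation}

Every positive definite $W$ satisfies $W^{-1/2}=\frac1\pi\int_0^\infty(W+sI)^{-1}s^{-1/2}\,ds$. For a unit vector $z$ we have $z^*Q_iz=\|B_i^{1/2}W_{i-1}^{-1/2}z\|^2$. Minkowski's integral inequality and \eqref{eq:telescope} now give
\[
\Big(\sum_iz^*Q_iz\Big)^{1/2}
\le\frac1\pi\int_0^\infty\Big(\sum_i\|B_i^{1/2}R_{i-1}(s)z\|^2\Big)^{1/2}\frac{ds}{\sqrt s}
\le\frac{\sqrt{1+\theta}}\pi\int_0^\infty\sqrt{\frac{b}{s(a+s)(b+s)}}\,ds.
\]
The last integrand is at most $(as)^{-1/2}$ on $(0,a)$, at most $1/s$ on $(a,b)$, and at most $\sqrt b\,s^{-3/2}$ on $(b,\infty)$. The three pieces contribute at most $2$, $\log(b/a)$ and $2$.
\end{proof}

\subsection{Bounding the competitive ratio}\label{sec:ratio}

Number the updates of Algorithm~\ref{alg:cover} by $i=1,\dots,N$. Let update $i$ use the constraint $A^{(i)}$ and the step $y_i$, and let it produce $X^{(i)}$. Write $s_i=y_1+\dots+y_i$ and $S=s_N$. Let $X^\star$ be an optimal offline solution.

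\paragraph{Step 1: the primal cost.}
Update $i$ raises the trace by $y_i\ip{A^{(i)}}{X^{(i-1)}}+\theta y_i\le(1+\theta)y_i$. Therefore
\begin{equation}\label{eq:primal}
\tr X^{(i)}\le(1+\theta)s_i\qquad\text{and}\qquad X^{(i)}\succeq\frac{\theta s_i}{k}I .
\end{equation}
Also $1\le\ip{A^{(i)}}{X^\star}\le\|A^{(i)}\|\,\OPT$, so $y_i\le\theta\,\OPT$.

\paragraph{Step 2: dual feasibility.}
Let $\tau$ be the first index with $s_\tau\ge\theta S$. Then $s_\tau\le\theta S+\theta\,\OPT$. By \eqref{eq:primal}, Lemma~\ref{lem:key} applies to $X^{(\tau)},\dots,X^{(N)}$ with $Q_i=y_iA^{(i)}$, $a=\theta^2S/k$ and $b=2S$. Thus
\[
\sum_{i>\tau}y_iA^{(i)}\preceq\Lambda I,\qquad\text{where}\quad\Lambda=\frac{1+\theta}{\pi^2}\Big(\log\frac{2k}{\theta^2}+4\Big)^2.
\]

\paragraph{Step 3: combining the two bounds.}
Taking the inner product with $X^\star$ gives
\[
(1-\theta)S-\theta\,\OPT\le\sum_{i>\tau}y_i\le\sum_{i>\tau}y_i\ip{A^{(i)}}{X^\star}\le\Lambda\,\OPT .
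\]
Hence
\begin{equation}\label{eq:ratio}
\tr X_T\le(1+\theta)S\le\frac{1+\theta}{1-\theta}(\Lambda+\theta)\,\OPT.
\end{equation}
With $\theta=1/(2+\log k)$, this is the upper bound in Theorem~\ref{thm:main}. \qed

\begin{remark}[General demands]\label{rem:general}
If $X\notin\mathcal K_t$, strict separation gives $A$ with $\ip AX<\inf_{Z\in\mathcal K_t}\ip AZ$. Upward closure forces $A\succeq0$, so the infimum is positive and can be scaled to one. Perform one update with this $A$, and repeat. The analysis used only that each $A^{(i)}$ is violated by $X^{(i-1)}$ and satisfied by $X^\star$, so \eqref{eq:ratio} still holds.

The process terminates. For $i\ge2$ we have $y_i=\theta/\|A^{(i)}\|>\theta\lambda_{\min}(X^{(i-1)})\ge\theta^2s_{i-1}/k$. So $s_i$ grows geometrically, while \eqref{eq:ratio} bounds it.
\end{remark}

\section{The price of noncommutativity}

\subsection{Lower bound in Theorem~\ref{thm:main}}\label{sec:lower}

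For $1\le t\le k$, let $\Pi_t$ be the projection onto the first $t$ coordinates. Define $u_t\in\mathbb R^k$ and $h_t>0$ by
\[
u_t(j)=\frac1{t-j+1/2},\qquad h_t=\sum_{j\le t}u_t(j).
\]

\begin{lemma}\label{lem:hilbert}
We have $\sum_{t=1}^ku_tu_t^*\preceq\pi^2I$ and $\frac1k\sum_{t=1}^kh_t^2\ge\log^2k$.
\end{lemma}

\begin{proof}
The first claim is Hilbert's inequality. For an integer $m$,
\[
\frac1{m+1/2}=\frac1{2\pi}\int_0^{2\pi}(-\mathrm i\pi e^{\mathrm i\phi/2})\,e^{\mathrm im\phi}\,d\phi .
\]
So for any $z\in\mathbb C^k$, the numbers $u_t^*z$ are Fourier coefficients of $-\mathrm i\pi e^{\mathrm i\phi/2}\sum_jz_je^{-\mathrm ij\phi}$. Bessel's inequality gives $\sum_t|u_t^*z|^2\le\pi^2\|z\|^2$.

For the second claim, $h_t\ge1+\sum_{j\le t}1/j\ge1+\log t$. The average of the $h_t$ is thus at least $1+\log(k!)/k\ge\log k$. Now apply Jensen's inequality.
\end{proof}

Draw $\sigma\in\{\pm1\}^k$ uniformly and let $D=\mathrm{diag}(\sigma)$. The constraints are
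\begin{equation}\label{eq:hard}
A_t=a_ta_t^*,\qquad a_t=D\Pi_tu_t/h_t,\qquad1\le t\le k .
\end{equation}
Since $a_t^*\sigma=1$, the matrix $\sigma\sigma^*$ is feasible. Hence $\OPT\le k$.

Consider any online algorithm; we may assume that its expected cost is finite. Its output $X_t$ is a function of $\sigma_1,\dots,\sigma_t$ and of independent randomness. Let $\overline X_t=\E[DX_tD]$. These matrices are PSD and increase with $t$.

If $i\le t<j$, then $\overline X_t(i,j)=\E[\sigma_i\sigma_jX_t(i,j)]=0$. So $\overline X_t$ is block diagonal with respect to $\Pi_t$, and
\[
u_t^*\overline X_ku_t\ \ge\ u_t^*\overline X_tu_t\ \ge\ (\Pi_tu_t)^*\overline X_t(\Pi_tu_t)=h_t^2\,\E\ip{A_t}{X_t}\ \ge\ h_t^2 .
\]
Summing over $t$ and applying Lemma~\ref{lem:hilbert} gives
\begin{equation}\label{eq:lower}
\E\tr X_k=\tr\overline X_k\ge\frac1{\pi^2}\sum_tu_t^*\overline X_ku_t\ge\frac{k\log^2k}{\pi^2}.
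\end{equation}
Some fixed $\sigma$ attains at least this expected cost. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{The optimal budget for games}

\begin{corollary}\label{cor:games}
For every $\eps>0$, a game can be solved on demand at cost $\log^2k/\pi^2+O(\log k\log\log k)$. If $\eps\le k^{-2}$, every algorithm that always succeeds has expected cost at least $(1-2/k)\log^2k/\pi^2$ against some oracle.
\end{corollary}

\begin{proof}
Let $\mathcal C$ be the set of density matrices $\rho$ with $\ip L\rho\ge v+\eps$ for every $L$ returned so far. While $\mathcal C$ is nonempty, give its upward closure to the algorithm of Remark~\ref{rem:general}. The resulting budget dominates some $\rho\in\mathcal C$, and we query at that $\rho$.

The demands are nested, so their offline optimum is one and \eqref{eq:ratio} bounds the cost. Any two queries are at least $\eps$ apart in trace norm, so $\mathcal C$ eventually becomes empty. The minimax theorem then gives the required convex combination.

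For the lower bound, take $v=0$, $\beta=(1-2/k)/k$ and $L_t=A_t-\beta I$, with $A_t$ as in \eqref{eq:hard}. Then $\|L_t\|\le1$, because $\|a_t\|\le1$. The oracle returns $L_t$ for the smallest $t$ with $\ip{L_t}\rho\le0$, and returns $0$ if there is no such $t$. Since $\ip{L_t}{\sigma\sigma^*/k}=2/k^2>\eps$ for all $t$, the algorithm must eventually receive the answer $0$.

Let $X_t$ be its budget at the first query that satisfies $\ip{L_s}\rho>0$ for all $s\le t$. All earlier answers are among $L_1,\dots,L_t$, so $X_t$ depends on $\sigma$ only through $\sigma_1,\dots,\sigma_t$. Also $\ip{A_t}{X_t}>\beta$. Now apply \eqref{eq:lower} to the sequence $X_t/\beta$.
\end{proof}

\section{Extension: load balancing in the spectral norm}

In round $t$ a job arrives with a finite menu of nonzero PSD matrices, and the algorithm must select one of them, $A_t$. Its cost is $\|\sum_tA_t\|$. The offline optimum $\OPT$ is the least cost over all selections. Diagonal menus give the classical problems of load balancing and online routing \citep{anr,aspnes}.

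\begin{theorem}\label{thm:load}
A deterministic algorithm has competitive ratio $12(\log(2k)+4)^2/\pi^2$. No randomized algorithm has competitive ratio smaller than $\log^2k/\pi^2$.
\end{theorem}

\begin{proof}
The algorithm keeps a guess $\mu$ and a weight matrix $W$. Initially $W=I$ and $\mu$ is the least norm in the first menu, so $\mu\le\OPT$. Among the options with $\|A\|\le\mu$, it takes one that minimizes $\ip AW$ and computes
\[
W'=W^{1/2}\big(I+A/(2\mu)\big)W^{1/2}.
\]
If no option qualifies or $\tr W'>2k$, it starts a new phase: it doubles $\mu$, resets $W=I$ and retries the job. Otherwise it selects $A$ and sets $W=W'$.

Suppose that $\mu\ge\OPT$. Then the optimal choices $A_t^\star$ always qualify. Sum over the jobs of the current phase, including the current job, and use that the weights increase:
\[
\tr W'=k+\frac1{2\mu}\sum_t\ip{A_t}{W_{t-1}}\le k+\frac1{2\mu}\sum_t\ip{A_t^\star}{W'}\le k+\frac12\tr W'.
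\]
So the phase never ends. Hence $\mu\le2\,\OPT$ throughout, and the guesses sum to at most $4\,\OPT$. By Lemma~\ref{lem:key} with $\theta=1/2$, $a=1$ and $b=2k$, a phase with guess $\mu$ has load at most $3\mu(\log(2k)+4)^2/\pi^2$. This proves the upper bound.

For the lower bound, use the notation of Section~\ref{sec:lower}. Menu $t$ consists of all $ww^*$ with $w(j)=\sigma_ju_t(j)$ for $j\le t$ and $w(j)=\pm u_t(j)$ for $j>t$. Choosing $w=Du_t$ shows that $\OPT\le\pi^2$. An online choice $w_t$ is independent of the future signs, so $\E[\sigma^*w_t]=h_t$. Therefore
\[
\E\Big\|\sum_tw_tw_t^*\Big\|\ge\frac1k\sum_t\E(\sigma^*w_t)^2\ge\frac1k\sum_th_t^2\ge\log^2k.\qedhere
\]
\end{proof}

\section{Extension: multi-distribution learning from a quantum source}

\subsection{Problem setting}

A \emph{source} of dimension $k$ is an unknown measure $M$ on $\mathcal X\times\{0,1\}$ whose values are PSD matrices and whose total mass is $I$. To draw a sample, the learner chooses a density matrix $\rho$. It receives a labeled example from the distribution $\mathcal D_\rho(E)=\ip{M(E)}\rho$. This describes any device with a $k$-dimensional quantum input and a classical output.

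Let $\mathcal H$ be a binary class of VC dimension $d$, subject to the usual measurability conventions. The error of $h$ on $\mathcal D_\rho$ is $\ip{L(h)}\rho$, where $L(h)=M(\{(x,y):h(x)\ne y\})$. The goal is a distribution $p$ on $\mathcal H$ with
\begin{equation}\label{eq:goal}
\max_\rho\ \E_{h\sim p}\ip{L(h)}\rho\ \le\ \inf_{h\in\mathcal H}\max_\rho\ \ip{L(h)}\rho+\eps .
\end{equation}
If $M$ is diagonal, this is MDL with $k$ distributions. In general there is a continuum of distributions, and a net of the pure input states has size exponential in $k$.

\begin{theorem}\label{thm:mdl}
Let $\eps,\delta\in(0,1)$ and $\iota=C\log(2k/(\eps\delta))$.
\begin{itemize}
\item[(a)] With probability at least $1-\delta$, Algorithm~\ref{alg:mdl} achieves \eqref{eq:goal} and draws
\[
O\Big(\frac{(d+\iota)\,\iota^5+k^3\iota^2}{\eps^2}\Big)
\]
samples. It accesses $\mathcal H$ only through weighted empirical risk minimization. If the source is known to be diagonal, $k^3\iota^2$ can be replaced by $k\iota$.
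\item[(b)] Let $k$ be even, $d\ge Ck^2$ and $\eps\le c/\sqrt k$. For some class of VC dimension at most $d$, every learner that achieves \eqref{eq:goal} with probability $0.99$ needs a sample budget of at least $c(d+k^3)/\eps^2$.
\end{itemize}
\end{theorem}

Loewner domination alone does not let us reuse samples here. A state dominated by a mixture of past inputs need not be a reweighting of those inputs. The proof therefore uses a different property of the trajectory, and it does not depend on Theorem~\ref{thm:main}.

\subsection{The trajectory of mirror ascent}

Let $\mathcal W$ be a compact convex set of diameter at most $2$ in a finite-dimensional normed space. Let $\psi$ be continuous and $1$-strongly convex on $\mathcal W$, with $\max\psi-\min\psi\le\kappa$. Mirror ascent, in its dual averaging form, plays
\[
w_t=\operatorname*{arg\,max}_{w\in\mathcal W}\Big\{\eta\sum_{\tau<t}\ip{G_\tau}w-\psi(w)\Big\},\qquad0\le t\le T.
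\]
The $G_t$ are random and have dual norm at most $2$. Let $(\mathcal F_t)$ be a filtration for which $G_t$ is $\mathcal F_{t+1}$-measurable, and put $\overline G_t=\E[G_t\mid\mathcal F_t]$. For a fixed continuous function $f$, let $\mathcal E$ be the event that the $\overline G_t$ are approximate supergradients:
\begin{equation}\label{eq:super}
f(w)\le f(w_t)+\ip{\overline G_t}{w-w_t}+3\eta\qquad\text{for all }w\in\mathcal W,\ t<T.
\end{equation}

\begin{theorem}\label{thm:traj}
Let $\iota\ge1$. Outside an event of probability at most $(T^2+1)e^{-\iota}$, the event $\mathcal E$ implies that for every integer $\ell\ge1$,
\[
\sum_{i\ge0:\ (i+1)\ell\le T}\|w_{(i+1)\ell}-w_{i\ell}\|^2\ \le\ V\coloneqq32\kappa+100\iota+672\,\eta^2T\iota .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:traj}.\end{proof}

\emph{Matrix Hedge} is the case in which $\mathcal W$ is the set of density matrices with the trace norm and $\psi(\rho)=\tr(\rho\log\rho)$. Then $\kappa=\log k$, strong convexity is Fact~\ref{fact:pinsker}, and the iterates are $\rho_t\propto\exp(\eta\sum_{\tau<t}G_\tau)$.

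\begin{corollary}\label{cor:envelope}
Run matrix Hedge for $T=2^J$ rounds. One can compute online a sequence $\overline\rho_0\preceq\overline\rho_1\preceq\cdots$ with $\rho_t\preceq\overline\rho_t$ for all $t<T$. Outside the exceptional event of Theorem~\ref{thm:traj}, the event $\mathcal E$ implies $\tr\overline\rho_{T-1}\le(J+1)(1+JV)$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:traj}.\end{proof}

With the parameters chosen below, this bound is $O(\iota^4)$. The corresponding bound for vectors in \citet[Lemma 3]{zhang} is $O(\iota^8)$.

\subsection{Algorithm and sample complexity}

For $t\ge1$, let $t^-$ be the number obtained by deleting the lowest nonzero binary digit of $t$. The algorithm uses two subroutines, each of which draws fresh samples.

\begin{itemize}
\item \emph{Estimating a difference.} Given $\Delta\neq0$, write $\Delta=c_+\rho_+-c_-\rho_-$ with density matrices $\rho_\pm$ and $c_\pm\ge0$ such that $c_++c_-=\|\Delta\|_1$. Draw $\lceil C_0(d+\iota)\|\Delta\|_1^2/\alpha^2\rceil$ samples at each of $\rho_\pm$, with $C_0$ from Fact~\ref{fact:vc}. The function $\Est(\Delta)$ maps $h$ to $c_+$ times its empirical error on the first sample, minus $c_-$ times its empirical error on the second. Set $\Est(0)=0$.

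\item \emph{Estimating a loss matrix.} Given $h$, draw a uniformly random unit vector $u\in\mathbb C^k$ and one sample $(x,y)$ at $uu^*$. Form
\[
Z=\mathbf 1\{h(x)\ne y\}\cdot k\big((k+1)uu^*-I\big).
\]
Average $n=\lceil6k^3\log(2k^3/\eta)\rceil$ independent copies of $Z$. The subroutine $\mathtt{Loss}(h)$ returns this average if its norm is at most $2$, and returns $0$ otherwise.
\end{itemize}

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Matrix Hedge for learning from a quantum source\label{alg:mdl}}
\textbf{parameters:} $\eta=\eps/30$; $T=2^J$, the least power of two that is at least $\iota/\eta^2$; $\alpha=\eta/(2J+2)$.\;
\For{$t=0,\dots,T-1$}{
set $\rho_t\propto\exp(\eta\sum_{\tau<t}G_\tau)$, normalized to trace one.\;
set $\widehat R_t=\Est(\rho_0)$ if $t=0$, and $\widehat R_t=\widehat R_{t^-}+\Est(\rho_t-\rho_{t^-})$ otherwise.\;
compute $h_t\in\arg\min_{h\in\mathcal H}\widehat R_t(h)$ and $G_t=\mathtt{Loss}(h_t)$.\;
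}
\textbf{output:} the uniform distribution on $h_0,\dots,h_{T-1}$.\;
\end{algorithm}

Up to an additive constant, a negatively weighted example is a positively weighted example with its label flipped. So computing $h_t$ is one weighted empirical risk minimization.

\begin{proof}[Proof of Theorem~\ref{thm:mdl}(a)]
Let $\mathcal F_t$ contain everything that happens before the call $\mathtt{Loss}(h_t)$.

\paragraph{Step 1: the loss matrices are nearly unbiased.}
We have $\E[uu^*]=I/k$ and $\E[(u^*Lu)uu^*]=(L+(\tr L)I)/(k(k+1))$. Hence $\E Z=L(h)$. Also $\|Z\|\le k^2$ and
\[
\E Z^2\preceq k^2\,\E[(k^2-1)uu^*+I]\preceq2k^3I.
\]
By Fact~\ref{fact:tropp}(a), the average differs from $L(h)$ by more than one in norm with probability at most $2ke^{-n/(6k^3)}\le\eta/k^2$. Since $\|L(h)\|\le1$, truncation occurs only on this event. Therefore
\begin{equation}\label{eq:bias}
\|\overline G_t-L(h_t)\|\le\eta .
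\end{equation}
For a diagonal source, one sample from each of the $k$ distributions already gives an unbiased estimate of norm at most one, and we use that instead.

\paragraph{Step 2: the hypotheses are near-best responses.}
The argument $\Delta$ of each call to $\Est$ is fixed before that call draws its samples. By Fact~\ref{fact:vc}, with probability at least $1-2Te^{-\iota}$, every call approximates $h\mapsto\ip{L(h)}\Delta$ uniformly within $\alpha$. Each $\widehat R_t$ is a sum of at most $J+1$ calls whose arguments add up to $\rho_t$. Its error is thus at most $\eta/2$. With $f(\rho)=\inf_h\ip{L(h)}\rho$, it follows that
\begin{equation}\label{eq:br}
\ip{L(h_t)}{\rho_t}\le f(\rho_t)+\eta .
\end{equation}
Together with \eqref{eq:bias}, this gives $f(\rho)\le\ip{L(h_t)}\rho\le f(\rho_t)+\ip{\overline G_t}{\rho-\rho_t}+3\eta$. So $\mathcal E$ holds.

\paragraph{Step 3: accuracy.}
The regret bound \eqref{eq:regret} in Appendix~\ref{app:traj} and $\log k\le\eta^2T$ give
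\[
\lambda_{\max}\Big(\sum_tG_t\Big)\le\sum_t\ip{G_t}{\rho_t}+3\eta T.
\]
The martingale differences $\overline G_t-G_t-\ip{\overline G_t-G_t}{\rho_t}I$ have norm at most $8$. By Fact~\ref{fact:tropp}(b), the largest eigenvalue of their sum is at most $\sqrt{512T\iota}\le23\eta T$ with probability at least $1-ke^{-\iota}$. Using \eqref{eq:bias} twice and then \eqref{eq:br}, we obtain
\[
\lambda_{\max}\Big(\frac1T\sum_tL(h_t)\Big)\le\frac1T\sum_t\ip{L(h_t)}{\rho_t}+28\eta\le\max_\rho f(\rho)+29\eta .
\]
Weak duality now gives \eqref{eq:goal}.

\paragraph{Step 4: counting samples.}
Each interval $[t^-,t]$ has the form $[i\ell,(i+1)\ell]$ with $\ell\in\{1,2,4,\dots,2^{J-1}\}$, and these intervals are distinct. Theorem~\ref{thm:traj} gives $\sum_{t\ge1}\|\rho_t-\rho_{t^-}\|_1^2\le JV$, where $J=O(\iota)$ and $V=O(\iota^2)$. The calls to $\Est$ therefore draw at most
\[
2T+2C_0(d+\iota)(1+JV)/\alpha^2=O\big((d+\iota)\iota^5/\eps^2\big)
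\]
samples. The calls to $\mathtt{Loss}$ draw $Tn=O(k^3\iota^2/\eps^2)$ samples, or $Tk$ in the diagonal case. The total failure probability is at most $(T^2+2T+1+k)e^{-\iota}$, which is at most $\delta$ when the constant in $\iota$ is large enough.
\end{proof}

Part (b) is proved in Appendix~\ref{app:lower}.

\section{Discussion}

Irrevocable covering costs $\Theta(\log k)$ for vectors and $(1+o(1))\log^2k/\pi^2$ for matrices. The update $W\leftarrow W^{1/2}(I+Q)W^{1/2}$ supplies the monotonicity that the matrix exponential lacks, and Lemma~\ref{lem:key} measures what it gives up.

Several questions remain. Theorem~\ref{thm:load} does not identify the leading constant, and its lower bound uses exponentially large menus. Theorem~\ref{thm:mdl} is nearly optimal in its dependence on $d$ for all parameters, but we have proved the term $k^3/\eps^2$ necessary only when $d\gtrsim k^2$ and $\eps\lesssim k^{-1/2}$. Our lower bound does not cover learners that entangle their inputs with a quantum memory. Finally, we do not know the competitive ratio of \eqref{eq:problem} when the trace is replaced by $\|\Phi(X)\|$ for a general positive linear map $\Phi$.

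\appendix

\section{Auxiliary facts}

\begin{fact}[\citealp{anthony}]\label{fact:vc}
There is a constant $C_0$ with the following property. For a class of VC dimension $d$ and $n$ i.i.d.\ examples, with probability at least $1-e^{-\iota}$ all empirical errors are within $\sqrt{C_0(d+\iota)/n}$ of their means. Conversely, for $\eps\le c$, agnostic learning to accuracy $\eps$ with probability $0.99$ requires $cd/\eps^2$ examples.
\end{fact}

\begin{fact}[{\citealp[Theorems 1.4 and 7.1]{tropp}}]\label{fact:tropp}
Let $Z_1,\dots,Z_n$ be random Hermitian matrices with $\|Z_i\|\le R$.
\begin{itemize}
\item[(a)] If they are independent and centered, and $\|\sum_i\E Z_i^2\|\le\nu$, then
\[
\mathbb P\Big\{\Big\|\sum_iZ_i\Big\|\ge x\Big\}\le2k\exp\Big(-\frac{x^2}{2\nu+2Rx/3}\Big).
\]
\item[(b)] If they are martingale differences, then $\mathbb P\{\lambda_{\max}(\sum_iZ_i)\ge x\}\le k\exp(-x^2/(8nR^2))$.
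\end{itemize}
\end{fact}

\begin{fact}\label{fact:pinsker}
For density matrices, the divergence $\KL(\rho\,\|\,\rho')=\tr(\rho\log\rho-\rho\log\rho')$ satisfies
\[
\KL(\rho\,\|\,\rho')\ge\tfrac12\|\rho-\rho'\|_1^2\qquad\text{and}\qquad\KL(\rho\,\|\,\rho')\ge\|\sqrt\rho-\sqrt{\rho'}\|_\Fro^2 .
\]
\end{fact}
The first bound is the quantum Pinsker inequality. For the second, apply $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ to each pair of eigenvalues, weighted by the squared overlap of the corresponding eigenvectors.

\begin{fact}[\citealp{bl}]\label{fact:bl}
Suppose that $U$ has density proportional to $g(U)\exp(-\|U\|^2/(2\varsigma^2))$ on a Euclidean space, where $g$ is log-concave. Then $\mathrm{Var}\ip Uz\le\varsigma^2\|z\|^2$ for every $z$.
\end{fact}

\section{Proofs of Theorem~\ref{thm:traj} and Corollary~\ref{cor:envelope}}\label{app:traj}

Let $\vartheta_t=\eta\sum_{\tau<t}G_\tau$ and $\Psi(\vartheta)=\max_{w\in\mathcal W}\{\ip\vartheta w-\psi(w)\}$. For $s\le t$, define
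\[
B(s,t)=\Psi(\vartheta_t)-\Psi(\vartheta_s)-\ip{\vartheta_t-\vartheta_s}{w_s}.
\]
This is the suboptimality of $w_s$ in the maximization that defines $w_t$. Strong convexity therefore gives
\[
B(s,t)\ge\tfrac12\|w_t-w_s\|^2\qquad\text{and}\qquad B(t,t+1)\le\tfrac12\|\eta G_t\|_*^2\le2\eta^2 .
\]
Summing the second inequality over rounds gives $\Psi(\vartheta_t)-\Psi(\vartheta_s)\le\eta\sum_{\tau=s}^{t-1}\ip{G_\tau}{w_\tau}+2\eta^2(t-s)$. Consequently,
\begin{align}
B(s,t)&\le\eta\sum_{\tau=s}^{t-1}\ip{G_\tau}{w_\tau-w_s}+2\eta^2(t-s),\label{eq:local}\\
\eta\sum_{t<T}\ip{G_t}{w-w_t}&\le\kappa+2\eta^2T\qquad\text{for all }w\in\mathcal W.\label{eq:regret}
\end{align}
Let $w^\star$ maximize $f$, and put $g_t=f(w^\star)-f(w_t)\ge0$. The martingale bounds below hold without conditioning on $\mathcal E$.

\paragraph{Step 1: the total gap.}
By the Azuma--Hoeffding inequality, $\sum_{t<T}\ip{\overline G_t-G_t}{w^\star-w_t}\le\sqrt{32T\iota}$ with probability at least $1-e^{-\iota}$. On $\mathcal E$, combining this with \eqref{eq:super} and \eqref{eq:regret} gives
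\begin{equation}\label{eq:gaps}
\eta\sum_{t<T}g_t\le\kappa+5\eta^2T+\eta\sqrt{32T\iota}\le\kappa+8\eta^2T+3\iota .
\end{equation}

\paragraph{Step 2: movement within one window.}
Fix $0\le s<T$ and $1\le m\le T$. Let $B^\star$ be the maximum of $B(s,t)$ over $s\le t\le\min\{s+m,T\}$, and let $\xi_\tau=\ip{G_\tau-\overline G_\tau}{w_\tau-w_s}$. Hoeffding's lemma gives
\[
\E[e^{\lambda\xi_\tau}\mid\mathcal F_\tau]\le e^{2\lambda^2\|w_\tau-w_s\|^2}\le e^{4\lambda^2B(s,\tau)}.
\]
Take $\lambda=1/(8\eta m)$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\iota}$ every $t$ in the window satisfies
\[
\eta\sum_{\tau=s}^{t-1}\xi_\tau\le4\eta\lambda mB^\star+\frac{\eta\iota}\lambda=\frac{B^\star}2+8\eta^2m\iota .
\]
On $\mathcal E$ we also have $\ip{\overline G_\tau}{w_\tau-w_s}\le f(w_\tau)-f(w_s)+3\eta\le g_s+3\eta$. Insert both bounds into \eqref{eq:local} and maximize over $t$. This gives
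\begin{equation}\label{eq:window}
B^\star\le2\eta m(g_s+13\eta\iota).
\end{equation}
We take a union bound over the $T^2$ pairs $(s,m)$.

\paragraph{Step 3: summing over windows.}
Fix $\ell$. The term $i=0$ in the theorem is at most $4$. For $i\ge1$, choose $s\in I_i=\{(i-1)\ell+1,\dots,i\ell\}$ with the smallest gap $g_s$, and apply \eqref{eq:window} with $m=2\ell$. Both $w_{i\ell}$ and $w_{(i+1)\ell}$ are within $\sqrt{2B^\star}$ of $w_s$. Hence
\[
\|w_{(i+1)\ell}-w_{i\ell}\|^2\le8B^\star\le32\eta\sum_{\tau\in I_i}(g_\tau+13\eta\iota).
\]
The sets $I_i$ are disjoint. Summing over $i$ and using \eqref{eq:gaps} proves Theorem~\ref{thm:traj}. \qed

\paragraph{Proof of Corollary~\ref{cor:envelope}.}
For matrix Hedge, $B(s,t)=\KL(\rho_s\,\|\,\rho_t)$. By Fact~\ref{fact:pinsker}, Step 3 also applies to the distance $\|\sqrt\rho-\sqrt{\rho'}\|_\Fro$. Put $\Delta_0=\sqrt{\rho_0}$ and $\Delta_t=\sqrt{\rho_t}-\sqrt{\rho_{t^-}}$. Then $\sum_{t<T}\|\Delta_t\|_\Fro^2\le1+JV$.

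Each $\sqrt{\rho_t}$ is a sum of at most $J+1$ of the Hermitian matrices $\Delta_s$ with $s\le t$. As in the Rademacher--Menshov inequality, Cauchy--Schwarz gives
\[
\rho_t\preceq\overline\rho_t\coloneqq(J+1)\sum_{s\le t}\Delta_s^2 .
\]
This sequence is increasing and has the claimed trace. \qed

\section{Proof of the lower bound in Theorem~\ref{thm:mdl}}\label{app:lower}

Sources that ignore their input give the bound $cd/\eps^2$ by Fact~\ref{fact:vc}. It remains to prove the bound $ck^3/\eps^2$. Let $\mathcal B$ be the set of traceless Hermitian matrices of norm at most one. Let $\zeta\in(0,1)$ be a small constant, fixed in Step 3, and put $\gamma=\eps/\zeta$.

\paragraph{Step 1: a known measurement.}
Let $M_0(dx)=k\,xx^*dx$, where $dx$ is the uniform probability measure on the unit sphere of $\mathbb C^k$. Suppose that $Y\in\mathcal B$ has all eigenvalues $\pm1$. The matrix $M_0(\{x^*Yx<0\})$ commutes with every unitary that commutes with $Y$, so it is a combination of $I$ and $Y$. Taking inner products with $I$ and $Y$ shows that
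\[
M_0(\{x^*Yx<0\})=\tfrac12I-\beta Y,\qquad\beta=\tfrac12\E|x^*Yx|.
\]
The variable $(1+x^*Yx)/2$ has the $\mathrm{Beta}(k/2,k/2)$ law. So $x^*Yx$ has second moment $1/(k+1)$ and fourth moment at most $3/(k+1)^2$. H\"older's inequality gives $\beta\ge1/\sqrt{12(k+1)}$.

Because $k$ is even, every $Y\in\mathcal B$ is a finite convex combination of such matrices. Append to the outcome $x$ an independent uniform variable in $[0,1]$, which can select a term of this combination. Then every $Y\in\mathcal B$ has an event $E_Y$ with $M_0(E_Y)=\frac12I-\beta Y$.

\paragraph{Step 2: the class and the sources.}
Let $\mathcal N$ be a $\zeta$-net of $\mathcal B$ in the spectral norm, of size at most $(3/\zeta)^{k^2}$. Add one more point $\star$ to the instance space. Let $\mathcal H$ consist of the indicators $h_Y$ of $E_Y$ for $Y\in\mathcal N$. Its VC dimension is at most $Ck^2$.

Put $q=\gamma/\beta$. The assumption on $\eps$ ensures that $q\le1/2$ and $\gamma\le1/8$. For $U\in\mathcal B$, the source $M_U$ equals $qM_0$ away from $\star$, with label $0$, and
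\[
M_U(\{(\star,1)\})=\tfrac14I+\gamma U,\qquad M_U(\{(\star,0)\})=(\tfrac34-q)I-\gamma U .
\]
Then $L(h_Y)=(\frac14+\frac q2)I+\gamma(U-Y)$.

If $p$ satisfies \eqref{eq:goal}, then $\widehat U=\E_{h_Y\sim p}Y$ has $\lambda_{\max}(U-\widehat U)\le2\zeta$. The matrix $U-\widehat U$ is traceless and has norm at most $2$. Hence $\|U-\widehat U\|_1\le4\zeta k$ and
\begin{equation}\label{eq:estimate}
\|U-\widehat U\|_\Fro^2\le8\zeta k .
\end{equation}

\paragraph{Step 3: the information required.}
Consider the centered Gaussian distribution on traceless Hermitian matrices with variance $\varsigma^2=c_1/k$ in each of its $k^2-1$ orthonormal coordinates. For a small constant $c_1$, it gives $\mathcal B$ probability at least $1/2$. Draw $U$ from this distribution conditioned on $\mathcal B$.

Among balls of a given radius, the centered one has the largest Gaussian measure. Also $\mathbb P\{\chi^2_m\le\tau m\}\le(e\tau)^{m/2}$ for $\tau<1$. We can therefore fix $\zeta$ so that every Frobenius ball of squared radius $8\zeta k$ has prior probability at most $e^{-4k^2}$. By \eqref{eq:estimate} and Fano's inequality, the mutual information between $U$ and the learner's transcript is at least $0.99\cdot4k^2-\log2\ge k^2$.

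\paragraph{Step 4: the information in one sample.}
The likelihood of any transcript is a product of positive affine functions of $U$ on the convex set $\mathcal B$, so it is log-concave. By Fact~\ref{fact:bl}, the posterior variance of $\ip U\rho$ is always at most $\varsigma^2\|\rho\|_\Fro^2\le\varsigma^2$.

Only the two outcomes at $\star$ have probabilities that depend on $U$, and each is at least $1/8$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence, one sample adds at most $16\gamma^2\varsigma^2$ to the mutual information. The learner therefore needs at least $k^2/(16\gamma^2\varsigma^2)\ge ck^3/\eps^2$ samples. \qed

\begin{thebibliography}{99}\small

\bibitem[Alon et~al.(2009)]{alon}
Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. (2009). The online set cover problem. \emph{SIAM Journal on Computing}, 39(2).

\bibitem[Anthony and Bartlett(1999)]{anthony}
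Anthony, M. and Bartlett, P.~L. (1999). \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.

\bibitem[Arora and Kale(2016)]{arora}
Arora, S. and Kale, S. (2016). A combinatorial, primal-dual approach to semidefinite programs. \emph{Journal of the ACM}, 63(2).

\bibitem[Asi et~al.(2021)]{asi}
Asi, H., Feldman, V., Koren, T., and Talwar, K. (2021). Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. In \emph{ICML}.

\bibitem[Aspnes et~al.(1997)]{aspnes}
Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., and Waarts, O. (1997). On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{Journal of the ACM}, 44(3).

\bibitem[Azar et~al.(1995)]{anr}
Azar, Y., Naor, J., and Rom, R. (1995). The competitiveness of on-line assignments. \emph{Journal of Algorithms}, 18(2).

\bibitem[Brascamp and Lieb(1976)]{bl}
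Brascamp, H.~J. and Lieb, E.~H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22(4).

\bibitem[Buchbinder and Naor(2009)]{bn}
Buchbinder, N. and Naor, J. (2009). Online primal-dual algorithms for covering and packing. \emph{Mathematics of Operations Research}, 34(2).

\bibitem[Carmon et~al.(2019)]{carmon}
Carmon, Y., Jin, Y., Sidford, A., and Tian, K. (2019). Variance reduction for matrix games. In \emph{NeurIPS}.

\bibitem[Elad et~al.(2016)]{elad}
Elad, N., Kale, S., and Naor, J. (2016). Online semidefinite programming. In \emph{ICALP}.

\bibitem[Haghtalab et~al.(2022)]{hjz}
Haghtalab, N., Jordan, M.~I., and Zhao, E. (2022). On-demand sampling: Learning optimally from multiple distributions. In \emph{NeurIPS}.

\bibitem[Haghtalab et~al.(2025)]{hmq}
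Haghtalab, N., Montasser, O., and Qiao, M. (2025). Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507.

\bibitem[Junge and Xu(2005)]{jungexu}
Junge, M. and Xu, Q. (2005). On the best constants in some non-commutative martingale inequalities. \emph{Bulletin of the London Mathematical Society}, 37(2).

\bibitem[Kesselheim et~al.(2026)]{kmps}
Kesselheim, T., Molinaro, M., Patton, K., and Singla, S. (2026). Online algorithms via minimax and posterior matching. arXiv:2608.01616.

\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{kp}
Kwapie\'n, S. and Pe{\l}czy\'nski, A. (1970). The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica}, 34.

\bibitem[Nikolov et~al.(2026)]{ntu}
Nikolov, A., Tang, H., and Ullman, J. (2026). Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358.

\bibitem[Tropp(2012)]{tropp}
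Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12(4).

\bibitem[Tsuda et~al.(2005)]{tsuda}
Tsuda, K., R\"atsch, G., and Warmuth, M.~K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{Journal of Machine Learning Research}, 6.

\bibitem[Xie et~al.(2025)]{xie}
Xie, S., Wang, T., Wu, B., and Li, Z. (2025). A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv preprint.

\bibitem[Zhang et~al.(2024)]{zhang}
Zhang, Z., Zhan, W., Chen, Y., Du, S.~S., and Lee, J.~D. (2024). Optimal multi-distribution learning. In \emph{COLT}. arXiv:2312.05134, revised August 2025.

\end{thebibliography}

\end{document}
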